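# Off-Policy Policy Evaluation with an Approximate Model Is Exponential in the Model Error, Not the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much historical data is needed to evaluate a reinforcement learning policy when an approximate model of the environment is available. Importance sampling needs an amount of data exponential in the horizon, $L$, and model-based estimates have no guarantee once the model's errors along a trajectory sum to one. We show that, under a coverage condition that can be checked on the model, the exponent is set by the model's total error. If the total variation errors along a trajectory sum to at most $\mathcal E\ge1$, the minimax number of trajectories is $(2L/\mathcal E)^{\Theta(\mathcal E)}$, regardless of the number of states and of where the errors occur. If the squared Hellinger errors sum to $\mathcal H$ and the coverage constant is $\kappa$, the logarithm of this number is $\min\{L,\kappa\mathcal H\}$ up to logarithmic factors. The upper bounds come from a new spectrum of estimators between the model and importance sampling. Its $k$th member is exactly unbiased when the model is wrong at any $k$ steps of each trajectory.

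## 1. Introduction

Before a new policy is used to choose treatments, lessons or advertisements, one would like to predict its performance from data collected under an older policy. This is the *off-policy policy evaluation* (OPE) problem, and there are two standard tools for it. Importance sampling is unbiased, but its variance grows exponentially with the horizon. An approximate model avoids this variance, but its errors accumulate along a trajectory.

Thomas & Brunskill (2016) proposed treating these tools as the two ends of a spectrum. Their MAGIC estimator blends *off-policy $j$-step returns*, which use importance sampling early in a trajectory and the model afterwards. They proved consistency. They also showed experimentally that when the model is wrong only at the start of a trajectory, the blend is far more accurate than either end. This raises a basic question: how much data does an imperfect model save if we do not know where it is wrong?

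In this paper we answer this question, under a coverage condition on the model. The model's total error replaces the horizon in the exponent. A model that is entirely wrong at a bounded number of unknown, state-dependent steps reduces the amount of data from exponential to polynomial in $L$. A model that predicts each transition probability to relative error $\eta$ reduces the exponent from $L$ to at most about $L\eta^2$. In both cases the model's own prediction of performance can be useless.

Our first contribution is the *bridged importance sampling* (BIS) estimator. It is indexed by the number of model errors that it corrects, whereas a $j$-step return is indexed by the time at which it begins to trust the model. We also give a blend of BIS estimators that needs no knowledge of the model's error and remains consistent however bad the model is.

Our second contribution is a pair of lower bounds that apply to all estimators. They match the upper bound for total variation error up to a constant in the exponent, and the upper bound for Hellinger error up to logarithmic factors in the exponent.

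## 2. Notation

A trajectory is $(S_0,A_0,R_0,\dots,S_T,A_T,R_T)$, where $T:=L-1\ge1$. The environment is a Markov decision process (MDP) with initial distribution $d_0$ and transition probabilities $P_t(s'|s,a)$. State and action sets are finite and may depend on $t$. None of our bounds depends on their sizes.

We assume that $|R_t|\le r_t$ for constants with $\sum_t r_t\le1$. This covers terminal, averaged and normalized discounted rewards. The performance of a policy is $v(\pi):=\mathbf E[\sum_tR_t\mid\pi]$. Policies may depend on the current state and time.

The historical data, $D$, consists of $n$ independent trajectories of a known *behavior policy*, $\pi_b$. We wish to estimate $v(\pi_e)$ for a known *evaluation policy*, $\pi_e$. Let
$$\omega_t:=\frac{\pi_e(A_t|S_t,t)}{\pi_b(A_t|S_t,t)}.$$
The *per-decision importance sampling* (PDIS) estimator is the sample mean of $\sum_t\omega_0\cdots\omega_tR_t$ (Precup et al., 2000).

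The *approximate model* is a set of transition probabilities $\hat P_t(s'|s,a)$, chosen independently of $D$. A *window* is a set $\nu=\{t_1,\dots,t_2-1\}$ of consecutive transitions, leading from $S_{t_1}$ to $S_{t_2}$. We write $P^e_\nu$ and $P^b_\nu$ for the state transition matrices across $\nu$ under $\pi_e$ and $\pi_b$. The same matrices in the model are $\hat P^e_\nu$ and $\hat P^b_\nu$. The norm of a matrix is its largest absolute row sum.

## 3. Off-Policy Policy Evaluation (OPE) with an Approximate Model

We use two measures of the model's error. Let
$$e_t(s,a):=\tfrac12\sum_{s'}\big|P_t(s'|s,a)-\hat P_t(s'|s,a)\big|,$$
$$h_t:=\max_{s,a}\tfrac12\sum_{s'}\Big(\sqrt{P_t(s'|s,a)}-\sqrt{\hat P_t(s'|s,a)}\Big)^2 .$$
Call a path $(s_0,a_0,\dots,s_T)$ *feasible* if $d_0(s_0)>0$, each action has positive probability under $\pi_b$, and each transition has positive probability under $P_t$ or $\hat P_t$.

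The model has *total variation error at most $\mathcal E$* if $\sum_te_t(s_t,a_t)\le\mathcal E$ on every feasible path. This allows it to be arbitrarily wrong in a region that each trajectory visits only a few times.

The model has *Hellinger error at most $\mathcal H$* if $\sum_th_t\le\mathcal H$. This is the better measure for small, diffuse errors. If all transition probabilities have relative error at most $\eta\le1$, then $h_t\le\eta^2/2$. Also, $h_t$ is at most half of the largest Kullback–Leibler divergence $\mathrm{KL}(P_t(\cdot|s,a)\,\|\,\hat P_t(\cdot|s,a))$.

We make one assumption throughout. It involves only known quantities.

**Assumption 1** (Coverage). *There are $\kappa\ge2$ and an integer $\ell\ge1$ such that $\pi_e\le\kappa\pi_b$, and $\hat P^e_\nu\le\kappa\hat P^b_\nu$ entrywise for every window $\nu$ of length at most $\ell$.*

For $\ell=1$ the second condition follows from the first. It also follows from the first, with $\ell=L$, for the ModelWin domain of Thomas & Brunskill (2016) and for any model whose transitions ignore the action. Adding an uncontrolled, independent component to the state preserves it, so it does not require mixing. Theorem 5 shows that some such condition is necessary.

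Let $N_{\rm TV}(L,\mathcal E,\kappa,\alpha)$ be the least $n$ for which some estimator has root mean squared error at most $\alpha$ on every problem that has horizon $L$, has total variation error at most $\mathcal E$, and satisfies Assumption 1 with $\ell=L$. The estimator is given $D$, both policies and the model. Define $N_{\rm H}(L,\mathcal H,\kappa,\alpha)$ in the same way for Hellinger error.

Earlier guarantees fall into three groups.

- PDIS and the doubly robust estimator (Jiang & Li, 2016) are unbiased, with variance exponential in $L$ in the worst case. Variants that keep exact weights on only the first or the most recent steps (Thomas & Brunskill, 2016; Guo et al., 2017; Yuan et al., 2021) must cover the model's errors with those steps.
- Marginalized importance sampling (Liu et al., 2018; Xie et al., 2019) can be polynomial in $L$, but it must learn its weights. This requires few states or a suitable function class.
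- Estimators that rely on the model have a bias that is small only when the model's *total* error is small. The simulation lemma gives a bias of first order in that error (Kearns & Singh, 2002), and double reinforcement learning gives second order (Kallus & Uehara, 2020).

The closest result in the third group is that of Shi et al. (2021). They obtain bias of arbitrarily high order from U-statistics and conditional density ratios, in a stationary setting where the errors of the estimated quantities tend to zero. Rakhsha et al. (2022) expand in the model error to accelerate planning. To our knowledge, no earlier result gives subexponential sample complexity for the classes above when $\mathcal E$ or $\mathcal H$ is large.

## 4. Bridged Importance Sampling (BIS) Estimator

Define the *bridge weight* of a window $\nu=\{t_1,\dots,t_2-1\}$ by $W_\nu:=\omega_{t_1}$ if $\nu$ has one step, and otherwise by
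$$W_\nu:=\frac{\hat P^e_\nu(S_{t_1},S_{t_2})}{\hat P^b_\nu(S_{t_1},S_{t_2})},$$
with $0/0:=0$. This ratio is the model's conditional expectation of $\prod_{t\in\nu}\omega_t$ given the two end states, as in conditional importance sampling (Rowland et al., 2020; Liu et al., 2020). It lies in $[0,\kappa]$ on windows of length at most $\ell$. It is a valid weight if the model is right on $\nu$.

Fix an integer *order* $k$ with $L/\ell\le k\le L$. We call such orders *admissible*. For each $t\le T$, cut $\{0,\dots,t-1\}$ into $\min\{k,t\}$ consecutive *blocks* of length at most $\lceil L/k\rceil$. Halve each block recursively, as evenly as possible, down to single steps. The windows that result are the *nodes* of a binary forest, and single steps are its leaves. We write $\nu'$ and $\nu''$ for the first and second halves of a node $\nu$.

For each node we define a polynomial in a variable $z$. At a leaf, $X_\nu(z):=W_\nu$. At any other node,
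$$X_\nu(z):=X_{\nu'}(z)X_{\nu''}(z)-(1-z)U_\nu,\qquad U_\nu:=W_{\nu'}W_{\nu''}-W_\nu. \tag{1}$$
By induction, $X_\nu(0)=W_\nu$ is the model's weight and $X_\nu(1)=\prod_{t\in\nu}\omega_t$ is the exact weight.

Let $Y_t(z)$ be the product of $X_\nu(z)$ over the blocks for time $t$, with $Y_0:=1$. Let $w_t^{(k)}$ be the sum of the coefficients of $z^0,\dots,z^k$ in $Y_t(z)$. The BIS estimator of order $k$ is
$$\mathrm{BIS}_k(D):=\text{the sample mean of }\ \sum_{t=0}^Tw_t^{(k)}\omega_tR_t .$$
Given the bridge weights, it takes $O(L^2k^2)$ arithmetic operations per trajectory. The estimator $\mathrm{BIS}_L$ is PDIS.

To see why truncation is reasonable, notice that the correction $U_\nu$ has conditional mean zero, given its end states, if the model is right on $\nu$. The coefficient of $z^c$ consists of products of $c$ corrections on disjoint windows. Such a product matters only if the model is wrong in all $c$ of them.

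Recursion (1) is a generating-function form of the error reduction that Chattopadhyay & Liao (2020) introduced for weighted pseudorandom generators. Identity (5) in Appendix C is a form of Lemma 2.1 of Chattopadhyay & Liao (2023). Those works begin from an approximation that is already accurate over the whole computation, which ours need not be. When the model ignores actions, BIS resembles the low-order expansions of Tang et al. (2020), Farias et al. (2022) and Cortez-Rodriguez et al. (2023).

We first bound the range of the estimator. Let
$$\Lambda_k:=\log_2(2L/k),\qquad \beta_k:=(2L/k)^{4k\log_2(2\kappa)} .$$

**Lemma 1** (BIS – range). *For every admissible $k$, each trajectory contributes a value in $[-\beta_k,\beta_k]$ to $\mathrm{BIS}_k$.* **Proof** *See Appendix A.*

The next two theorems show that the bias vanishes rapidly once the order exceeds the model's error. Let $\mathrm{Bias}_k:=\mathbf E[\mathrm{BIS}_k(D)]-v(\pi_e)$.

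**Theorem 1** (BIS – total variation error). *Let $k$ be admissible. If every feasible path has at most $k$ steps with $e_t(s_t,a_t)>0$, then $\mathrm{Bias}_k=0$. If the total variation error is at most $\mathcal E$ and $k\ge50\kappa^6\mathcal E$, then*
$$|\mathrm{Bias}_k|\le\big(50\kappa^6\mathcal E/k\big)^{k+1}.$$
**Proof** *See Appendix B.*

**Theorem 2** (BIS – Hellinger error). *Let $k$ be admissible. If the Hellinger error is at most $\mathcal H$ and $k\ge3000\,\kappa\mathcal H\Lambda_k$, then*
$$|\mathrm{Bias}_k|\le\big(3000\,\kappa\mathcal H\Lambda_k/k\big)^{(k+1)/2}.$$
**Proof** *See Appendix C.*

Both theorems allow some partial observability. Suppose that the true state is $(S_t,Z_t)$, while the policies and the model see only $S_t$. For the analysis we may extend the model by any kernel for $Z_t$ that ignores $S_t$ and $A_t$, and measure errors against the extended model. The proofs use only $0\le W_\nu\le\kappa$, Assumption 1 and the entrywise identity $W_\nu\hat P^b_\nu=\hat P^e_\nu$, all of which survive the extension. Thus a few aliased steps, as in the Hybrid domain of Thomas & Brunskill (2016), count as a few errors wherever they are placed.

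## 5. Adaptive Bridged Importance Sampling (ABIS) Estimator

The right order depends on the model's error, which is unknown. We therefore blend the orders, using a variant of the method of Lepski (1990), which Su et al. (2020) brought to OPE. Let $c_k:=\beta_k\sqrt{2\ln(2Ln)/n}$.

Begin with any estimate, such as the model's. For each admissible $k$ in increasing order, replace the current estimate by the nearest point of
$$[\mathrm{BIS}_k(D)-c_k,\ \mathrm{BIS}_k(D)+c_k].$$
The final value, clipped to $[-1,1]$, is $\mathrm{ABIS}(D)$.

**Theorem 3** (ABIS – oracle inequality and consistency). *Let $b_k:=\max_{k\le j\le L}|\mathrm{Bias}_j|$. Then*
$$\mathbf E\big[(\mathrm{ABIS}(D)-v(\pi_e))^2\big]\le\min_{k\ \rm admissible}(b_k+2c_k)^2+\frac4n .$$
*Moreover, ABIS is strongly consistent whenever PDIS is, even if the environment is not Markovian.* **Proof** *See Appendix D.*

The bounds in Theorems 1 and 2 decrease with $k$, so they also bound $b_k$.

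## 6. Minimax Sample Complexity

We now show that no estimator makes substantially better use of the model.

**Theorem 4** (Minimax – total variation error). *Let $1\le\mathcal E\le L$ and $0<\alpha\le1/16$. Let $x\ge\mathcal E$ solve $(\mathcal E/x)^x=\alpha$, and let $K:=\min\{x,L\}$. There is a constant $C_\kappa$, depending only on $\kappa$, such that*
$$\frac1{64\alpha^2}\Big(\frac{2L}K\Big)^{K/8}\le N_{\rm TV}(L,\mathcal E,\kappa,\alpha)\le\frac1{\alpha^2}\Big(\frac{2L}K\Big)^{C_\kappa K}.$$
**Proof** *See Appendix E.*

Since $\mathcal E\le K\le e\mathcal E+\ln(1/\alpha)$, for fixed $\alpha$ and $\kappa$ this says that
$$N_{\rm TV}=(2L/\mathcal E)^{\Theta(\mathcal E)} .$$

**Theorem 5** (Minimax – Hellinger error). *Let $\kappa\mathcal H\ge1$ and $L_*:=\min\{L,\kappa\mathcal H\}$. There is a universal constant $C$ such that*
$$\frac{L_*}4-1\le\ln N_{\rm H}\big(L,\mathcal H,\kappa,\tfrac1{16}\big)\le C\,L_*\ln^2\!\Big(\frac{2L}{L_*}\Big)\ln\kappa .$$
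**Proof** *See Appendix F.*

Theorem 5 remains true if $h_t$ is replaced by half of the largest Kullback–Leibler divergence. The upper bounds in both theorems need coverage only on short windows, of length $\lceil L/K\rceil$ and $\lceil L/L_*\rceil$ respectively. By Theorem 3, ABIS attains them up to a logarithmic factor in $n$ without knowing $\mathcal E$ or $\mathcal H$.

The lower bound in Theorem 4 uses a domain that we call *HiddenMarks*. The actions are $\pm1$. The behavior policy is uniform, and the evaluation policy always takes $+1$. The state is a string, and each transition appends one symbol from an alphabet of size $M$. According to the model, the new symbol is uniform.

In truth there is an unknown function $\phi$ from symbols to $\{-1,0,1\}$, equal to each of $\pm1$ on a fraction $\varepsilon/2$ of the alphabet. Action $a$ appends symbol $y$ with probability $(1+a\phi(y))/M$. Thus, with probability $\varepsilon$, a step leaves a *mark* $\phi(y)=a$ that records the action, and otherwise $\phi(y)=0$. The only nonzero reward is $R_T\in\{-1,1\}$. Its mean is $\theta f$, where $\theta\in[-1,1]$ and $f$ is the product of the first $m$ marks, or zero if there are fewer than $m$. Hiding structure behind a random labeling is a standard device (Sekhari et al., 2021).

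This domain also separates BIS from earlier estimators. Fix $m$, and take $\varepsilon=m/T$ and $\theta=1$. Then the total variation error is $m/2$ and $v(\pi_e)\ge1/2$. Suppose that the model predicts zero reward.

- Every off-policy $j$-step return is zero unless some trajectory takes only the action $+1$, which has probability at most $n2^{-L}$. (We read $0/0$ as zero in normalized weights.) So MAGIC, and every other blend of these returns, needs exponentially many trajectories.
- Marginalized importance sampling and double reinforcement learning, computed from the model's weights and values, have expectation zero for every $n$.
- BIS reaches any fixed accuracy with $L^{O(m)}$ trajectories.

## 7. Conclusion

We have shown that an approximate model with adequate coverage shortens the effective horizon of OPE to the model's total error, and that no estimator can do much better. The bound is attained by blending over the number of errors that are corrected. The model need not predict performance well, and its errors need not be located.

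## A. Preliminaries

### A.1. Expanding the Recursion

Fix an admissible $k$ and a time $t$. The forest has at most $k$ roots and at most $d$ levels, where
$$d:=\lceil\log_2(L/k)\rceil+1\le2\Lambda_k .$$

An *antichain*, $\mathcal C$, is a set of pairwise disjoint non-leaf nodes. Let $\mathcal N(\mathcal C)$ be the set of maximal nodes that are disjoint from every member of $\mathcal C$. Together, $\mathcal C$ and $\mathcal N(\mathcal C)$ partition $\{0,\dots,t-1\}$.

A member of $\mathcal N(\mathcal C)$ is either a root or the sibling of a node containing a member of $\mathcal C$. Each non-leaf node is contained in at most $d-2$ non-root nodes, so
$$|\mathcal N(\mathcal C)|+2|\mathcal C|\le k+d|\mathcal C| . \tag{2}$$

**Lemma 2.** *Let $a_\nu$, $u_\nu$ and $x_\nu$ be numbers or matrices. Suppose that $x_\nu=a_\nu$ at leaves, and that at all other nodes*
$$x_\nu=a_\nu+u_\nu+x_{\nu'}x_{\nu''}-a_{\nu'}a_{\nu''}.$$
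*Then the product of $x_\nu$ over the blocks equals the sum, over antichains $\mathcal C$, of the product of $u_\mu$ for $\mu\in\mathcal C$ and $a_\mu$ for $\mu\in\mathcal N(\mathcal C)$. All products are taken in time order.*

*Proof.* It suffices to treat one tree, by induction on its height. If the root is $\nu$, the empty antichain contributes $a_\nu$ and the antichain $\{\nu\}$ contributes $u_\nu$. Every other antichain is a union of antichains in the two halves that are not both empty. These contribute $x_{\nu'}x_{\nu''}-a_{\nu'}a_{\nu''}$. $\square$

*Proof of Lemma 1.* By (1), Lemma 2 applies with $x_\nu=X_\nu(z)$, $a_\nu=W_\nu$ and $u_\nu=zU_\nu$. Hence
$$w_t^{(k)}=\sum_{|\mathcal C|\le k}\ \prod_{\mu\in\mathcal C}U_\mu\prod_{\mu\in\mathcal N(\mathcal C)}W_\mu .$$
Since $|U_\mu|\le\kappa^2$, (2) bounds each term by $\kappa^{k+dk}\le\kappa^{3k\Lambda_k}$ in absolute value. There are at most $L$ non-leaf nodes, so there are at most $(eL/k)^k\le(2L/k)^{2k}$ terms. Thus $|w_t^{(k)}\omega_t|\le(2L/k)^{2k}\kappa^{4k\Lambda_k}\le\beta_k$. The claim follows from $\sum_tr_t\le1$. $\square$

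### A.2. Bias and the Growth of a Polynomial

For a function $g$ of the states and actions in a window $\nu=\{t_1,\dots,t_2-1\}$, including $S_{t_2}$, define the matrix
$$\langle g\rangle(s,s'):=\mathbf E\big[g\cdot\mathbf 1\{S_{t_2}=s'\}\mid S_{t_1}=s,\ \pi_b\big].$$
By the Markov property, $\langle g'g''\rangle=\langle g'\rangle\langle g''\rangle$ when $g'$ and $g''$ belong to adjacent windows. Also, $\langle\prod_{t\in\nu}\omega_t\rangle=P^e_\nu$. We treat $d_0$ as a row vector.

**Lemma 3.** *If every $d_0\langle Y_t(z)\rangle$ has degree at most $k$, then $\mathrm{Bias}_k=0$. If $\xi\ge2$ and $\|d_0\langle Y_t(z)\rangle\|\le B$ for all $t$ and all complex $z$ with $|z|=\xi$, then $|\mathrm{Bias}_k|\le2B\xi^{-(k+1)}$.*

*Proof.* Let $\bar r_t(s):=\mathbf E[R_t\mid S_t=s,\pi_e]$, and let $F(z):=\sum_td_0\langle Y_t(z)\rangle\bar r_t$. Then $F(1)=v(\pi_e)$, and $\mathbf E[\mathrm{BIS}_k]$ is the sum of the coefficients of $z^0,\dots,z^k$ in $F$. This gives the first claim.

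For the second, $|F(z)|\le B$ on $|z|=\xi$. By Cauchy's estimate, the coefficient of $z^j$ is at most $B\xi^{-j}$ in absolute value. Sum over $j>k$. $\square$

In Appendices B and C we take $|z|=\xi\ge2$ and set $u:=1-z$ and $\lambda:=3\xi/2$. Then $|z|\le\lambda$ and $|u|\le\lambda$.

### A.3. A Two-Point Bound

**Lemma 4.** *Suppose that two laws of $D$, each possibly a mixture over problems, have $v(\pi_e)=v$ and $v(\pi_e)=-v$ respectively. If they are at total variation distance $\tau$, then every estimator has mean squared error at least $v^2(1-\tau)$ on one of the problems.*

*Proof.* Integrate $(\hat v-v)^2+(\hat v+v)^2\ge2v^2$ against the minimum of the two laws, which has mass $1-\tau$. $\square$

## B. Proof of Theorem 1

Let $\Delta_t:=P_t-\hat P_t$. For a set $I$ of time steps, define $\langle g\rangle^I$ like $\langle g\rangle$, but with $P_t$ replaced by $\Delta_t$ for $t\in I$ and by $\hat P_t$ for $t\notin I$. Multilinearity gives
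$$\langle g\rangle=\sum_{I\subseteq\nu}\langle g\rangle^I,$$
and the product rule holds for each $I$.

Let $G^I_\nu$ be the matrix obtained in the same way from $g=1$, with $|\Delta_t|$ in place of $\Delta_t$. These matrices multiply across adjacent windows, $G^\emptyset_\nu=\hat P^b_\nu$, and $|\langle g\rangle^I|\le\max|g|\cdot G^I_\nu$. All matrix inequalities in this appendix are entrywise.

By the definition of the bridge weights, $\langle W_\nu\rangle^\emptyset=\hat P^e_\nu$. Hence $\langle U_\nu\rangle^\emptyset=0$, and by induction
$$\langle X_\nu(z)\rangle^\emptyset=\hat P^e_\nu\le\kappa G^\emptyset_\nu . \tag{3}$$

**Lemma 5.** *Let $A:=6\lambda\kappa^5$. For every node $\nu$ and nonempty $I\subseteq\nu$, the polynomial $\langle X_\nu(z)\rangle^I$ has degree at most $|I|$, and on $|z|=\xi$,*
$$|\langle X_\nu(z)\rangle^I|\le\frac{A^{|I|}}{3\kappa^2}\,G^I_\nu .$$

*Proof.* Rewrite (1) as
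$$X_\nu-uW_\nu=X_{\nu'}X_{\nu''}-uW_{\nu'}W_{\nu''}. \tag{4}$$
If $I\subseteq\nu'$, then (3) gives
$$\langle X_\nu-uW_\nu\rangle^I=\langle X_{\nu'}-uW_{\nu'}\rangle^I\,\hat P^e_{\nu''},$$
and a symmetric identity holds if $I\subseteq\nu''$.

Let $\mu$ be the smallest node containing $I$, and let $\nu_-$ and $\nu_+$ be the parts of $\nu$ before and after $\mu$. Descending from $\nu$ to $\mu$, we obtain
$$\langle X_\nu\rangle^I=u\langle W_\nu\rangle^I+\hat P^e_{\nu_-}\,\langle X_\mu-uW_\mu\rangle^I\,\hat P^e_{\nu_+}.$$
An empty window contributes the identity matrix. By Assumption 1, the two outer factors are at most $\kappa G^\emptyset_{\nu_-}$ and $\kappa G^\emptyset_{\nu_+}$.

We now use induction on $|I|$. If $|I|=1$, then $\mu$ is a leaf and $X_\mu-uW_\mu=zW_\mu$. The degree is at most one, and the coefficient of $G^I_\nu$ in the bound is at most $\lambda\kappa+\lambda\kappa^3\le A/(3\kappa^2)$.

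If $|I|\ge2$, then $I$ meets both halves of $\mu$. Apply (4) at $\mu$ and the inductive hypothesis to each half. The degree is at most $|I|$, and the coefficient of $G^I_\nu$ is at most
$$\lambda\kappa+\kappa^2\Big(\frac{A^{|I|}}{9\kappa^4}+\lambda\kappa^2\Big)\le\frac{A^{|I|}}{9\kappa^2}+2\lambda\kappa^4\le\frac{A^{|I|}}{3\kappa^2}.$$
The last step uses $A^2\ge9\lambda\kappa^6$. $\square$

Now multiply over the blocks for time $t$, using (3) on the blocks that $I$ misses. We find that $\langle Y_t(z)\rangle^I$ has degree at most $|I|$ and that
$$|\langle Y_t(z)\rangle^I|\le\kappa^kA^{|I|}G^I,$$
where $G^I$ refers to the window $\{0,\dots,t-1\}$.

The vector $d_0G^I$ vanishes unless some feasible path has an error at every step of $I$. If no feasible path has more than $k$ errors, then $d_0\langle Y_t(z)\rangle$ therefore has degree at most $k$. Lemma 3 gives the first claim, which also covers the case $\mathcal E=0$.

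For the second claim, $\sum_IA^{|I|}G^I$ is the transition matrix under $\pi_b$ of the nonnegative kernels $\hat P_j+A|\Delta_j|$. These kernels have total mass $1+2Ae_j(s,a)$. Normalizing them gives a Markov process supported on initial segments of feasible paths. Taking expectations under that process,
$$\Big\|d_0\sum_IA^{|I|}G^I\Big\|=\mathbf E\prod_{j<t}\big(1+2Ae_j(S_j,A_j)\big)\le e^{2A\mathcal E}=e^{18\xi\kappa^5\mathcal E}.$$
Choose $\xi:=k/(18\kappa^5\mathcal E)$, which is at least $2$. Lemma 3 applies with $B=(e\kappa)^k$ and gives
$$|\mathrm{Bias}_k|\le(e\kappa/\xi)^{k+1}\le(50\kappa^6\mathcal E/k)^{k+1}.\qquad\square$$

## C. Proof of Theorem 2

The case $\mathcal H=0$ follows from Theorem 1, so let $\mathcal H>0$. For each node define
$$\delta_\nu:=\langle W_\nu\rangle-P^e_\nu,\qquad h_\nu:=\sum_{t\in\nu}h_t,\qquad x_\nu:=\sqrt{2\kappa h_\nu}.$$
At a leaf, $\delta_\nu=0$.

### C.1. The Error of One Bridge Weight

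We claim that $\|\delta_\nu\|\le4x_\nu+x_\nu^2$.

Fix a starting state and either policy. The Hellinger affinity between the true and model laws of the path across $\nu$ is at least $\prod_{t\in\nu}(1-h_t)\ge1-h_\nu$. Passing to the law of the final state can only increase the affinity. So corresponding rows $p$ and $\hat p$ of the true and model matrices satisfy $\sum(\sqrt p-\sqrt{\hat p})^2\le2h_\nu$.

At a non-leaf node, view $W_\nu$ as a function of the two end states. Then, entrywise,
$$\delta_\nu=W_\nu\,(P^b_\nu-\hat P^b_\nu)+(\hat P^e_\nu-P^e_\nu).$$
By the Cauchy–Schwarz inequality, the second term has norm at most $2\sqrt{2h_\nu}\le2x_\nu$. For the first term we use
$$|p-\hat p|\le2\sqrt{\hat p}\,\big|\sqrt p-\sqrt{\hat p}\big|+\big(\sqrt p-\sqrt{\hat p}\big)^2$$
together with $\sum W_\nu^2\hat p\le\kappa\sum W_\nu\hat p=\kappa$. Its norm is therefore at most $2\sqrt{2\kappa h_\nu}+2\kappa h_\nu=2x_\nu+x_\nu^2$. This proves the claim.

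Set $p_\nu:=4\lambda x_\nu$. Then
$$\lambda\|\delta_\nu\|\le p_\nu+p_\nu^2/2\le e^{p_\nu}-1\le p_\nu e^{p_\nu}.$$
Also, $p_\nu^2=32\lambda^2\kappa h_\nu$ is additive over disjoint windows.

### C.2. First-Order Errors Cancel

Let $V_\nu:=P^e_\nu+u\delta_\nu$. At a leaf, $\langle X_\nu\rangle=V_\nu$. At any other node,
$$\langle U_\nu\rangle=\delta_{\nu'}P^e_{\nu''}+P^e_{\nu'}\delta_{\nu''}+\delta_{\nu'}\delta_{\nu''}-\delta_\nu,$$
and so $V_{\nu'}V_{\nu''}-V_\nu-u\langle U_\nu\rangle=(u^2-u)\delta_{\nu'}\delta_{\nu''}$. Substituting this into (1) gives
$$\langle X_\nu\rangle=V_\nu-zu\,\delta_{\nu'}\delta_{\nu''}+\langle X_{\nu'}\rangle\langle X_{\nu''}\rangle-V_{\nu'}V_{\nu''}. \tag{5}$$
Thus Lemma 2 expands $\langle Y_t(z)\rangle$ with $a_\nu=V_\nu$ and $u_\nu=-zu\,\delta_{\nu'}\delta_{\nu''}$. By Appendix C.1,
$$\|a_\nu\|\le e^{p_\nu},\qquad\|u_\nu\|\le p_{\nu'}p_{\nu''}e^{p_{\nu'}+p_{\nu''}}\le\tfrac12p_\nu^2\,e^{p_{\nu'}+p_{\nu''}} .$$

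### C.3. Summing over Antichains

Let $Q:=32\lambda^2\kappa\mathcal Hd$, and consider an antichain $\mathcal C$ of size $c$. The halves of its members, together with $\mathcal N(\mathcal C)$, are disjoint windows. By (2) there are at most $k+dc$ of them. By the Cauchy–Schwarz inequality, the sum of $p_\nu$ over these windows is at most
$$\sqrt{(k+dc)Q/d}\le(k+c+Q)/2 .$$

Each time step lies in at most $d$ nodes, so $\sum_\mu p_\mu^2\le Q$. The sum of $\prod_{\mu\in\mathcal C}\frac12p_\mu^2$ over antichains of size $c$ is therefore at most $(Q/2)^c/c!$. Hence
$$\|\langle Y_t(z)\rangle\|\le e^{(k+Q)/2}\sum_{c\ge0}\frac{(\sqrt e\,Q/2)^c}{c!}\le\exp\Big(\frac k2+\frac43Q\Big).$$

Since $d\le2\Lambda_k$ and $\lambda=3\xi/2$, we have $\frac43Q\le192\,\xi^2\kappa\mathcal H\Lambda_k$. Choose $\xi^2:=k/(384\kappa\mathcal H\Lambda_k)$, which is at least $4$. Lemma 3 applies with $B=e^k$ and gives $|\mathrm{Bias}_k|\le(e/\xi)^{k+1}$. The theorem follows because $384e^2\le3000$. $\square$

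## D. Proof of Theorem 3

By Lemma 1, Hoeffding's inequality and a union bound, with probability at least $1-1/n$ the interval for each admissible order $j$ contains $\mathbf E[\mathrm{BIS}_j]$. Suppose that this happens, and fix $k$.

After the step for order $k$, the estimate is within $b_k+2c_k$ of $v(\pi_e)$. A later step, for order $j$, moves the estimate to a point between its current value and $\mathbf E[\mathrm{BIS}_j]$. The latter is within $b_k$ of $v(\pi_e)$, so the bound is preserved. Clipping also preserves it, since $|v(\pi_e)|\le1$. On the remaining event the squared error is at most $4$. This proves the inequality.

Before clipping, the final estimate is always within $c_L$ of $\mathrm{BIS}_L$, which is PDIS. Since $c_L\to0$, consistency follows. $\square$

## E. Proof of Theorem 4

### E.1. Upper Bound

Take $k:=\min\{L,\lceil100\kappa^6K\rceil\}$. If $k=L$, the estimator is unbiased. Otherwise $K=x$, and Theorem 1 gives
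$$|\mathrm{Bias}_k|\le\big(\mathcal E/(2K)\big)^{k+1}\le\tfrac12(\mathcal E/K)^K=\alpha/2 .$$
By Lemma 1 the variance is at most $\beta_k^2/n$, so $n=\lceil2\beta_k^2/\alpha^2\rceil$ suffices. Since $K\le k\le101\kappa^6K$ and $(2L/K)^K\ge2$, this is at most $\alpha^{-2}(2L/K)^{C_\kappa K}$.

### E.2. Lower Bound

We use HiddenMarks with
$$m:=\max\{1,\lfloor K/4\rfloor\},\qquad\varepsilon:=\min\{m,\lceil\mathcal E\rceil\}/T,$$
and with $M$ a multiple of $2T$ that is at least $100(nT)^2$. The model ignores actions and $\pi_e\le2\pi_b$, so Assumption 1 holds with $\ell=L$. The error is $\varepsilon/2$ at every step, so the total is at most $\lceil\mathcal E\rceil/2\le\mathcal E$.

**The value.** Under $\pi_e$ all marks equal $+1$. So $v(\pi_e)=\theta p$, where $p:=\Pr(\mathrm{Bin}(T,\varepsilon)\ge m)$.

A binomial variable with integer mean has that mean as a median (Kaas & Buhrman, 1980). Thus $T$ trials with success probability $m/T$ give at least $m$ successes with probability at least $1/2$. Retain each success independently with probability $\varepsilon T/m$. Requiring that the first $m$ be retained shows that
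$$p\ge\tfrac12(\varepsilon T/m)^m\ge\tfrac12\min\{1,\mathcal E/m\}^m . \tag{6}$$

If $m\le\mathcal E$, then $p\ge1/2\ge4\alpha$. Otherwise $m\le K/4$, so
$$m\ln(m/\mathcal E)\le\tfrac K4\ln(K/\mathcal E)\le\tfrac14\ln(1/\alpha),$$
and $p\ge\frac12\alpha^{1/4}\ge4\alpha$. In both cases we may take $\theta=\pm2\alpha/p$ with $|\theta|\le1/2$. These two choices give $v(\pi_e)=\pm2\alpha$.

**Actions and rewards carry little information.** Let $q(J)$ be the probability that the first $m$ marks occur at the set of times $J$. The times of the marks are independent of the actions, $q(J)\le\varepsilon^m$, and $\sum_Jq(J)=p$. Given the actions, the mean reward is
$$\bar R:=\theta\sum_Jq(J)\prod_{t\in J}A_t .$$
The products are orthonormal under $\pi_b$. By the first inequality in (6),
$$\mathbf E[\bar R^2]=\theta^2\sum_Jq(J)^2\le\frac{4\alpha^2\varepsilon^m}p\le8\alpha^2\Big(\frac mT\Big)^m .$$

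For $|y|\le1/2$, the Kullback–Leibler divergence between $\pm1$ variables with means $y$ and $-y$ is $y\ln\frac{1+y}{1-y}\le4y^2$. So, for the two signs of $\theta$, the laws of all actions and rewards in $D$ have divergence at most $32n\alpha^2(m/T)^m$. If
$$n\le\frac{(T/m)^m}{32\alpha^2}, \tag{7}$$
then Pinsker's inequality bounds their total variation distance by $1/\sqrt2$.

**The states add almost nothing.** Choose $\phi$ uniformly at random among the allowed functions. Equivalently, generate $D$ with a fixed $\phi$ and relabel the symbols by an independent uniform permutation.

Given the past, each symbol has probability at most $2/M$. So the $nT$ symbols in $D$ are distinct except with probability at most $(nT)^2/M\le0.01$. When they are distinct, their relabeled values form a uniformly random tuple of distinct symbols, independent of the actions and rewards. For each sign of $\theta$, the law of $D$ is therefore within $0.01$ of the product of the law of the actions and rewards with the law of such a tuple.

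Under (7), the two laws of $D$ are thus at distance at most $1/\sqrt2+0.02<3/4$. By Lemma 4, every estimator has mean squared error greater than $\alpha^2$ on some problem in the class.

It remains to check that $(T/m)^m\ge\frac12(2L/K)^{K/8}$. If $K\ge4$, then $T/m\ge2L/K$ and $m\ge K/8$. If $K<4$, then $m=1$ and $(2L/K)^{K/8}\le\sqrt{2L}\le2T$. $\square$

## F. Proof of Theorem 5

### F.1. Upper Bound

Take $k:=\min\{L,\lceil12000\,L_*\log_2(2L/L_*)\rceil\}$. Then $k\ge L_*$, and so $\Lambda_k\le\log_2(2L/L_*)$. If $k=L$, the estimator is unbiased. Otherwise $L_*=\kappa\mathcal H$, and Theorem 2 gives $|\mathrm{Bias}_k|\le2^{-(k+1)}\le1/32$.

In either case $n=\lceil512\beta_k^2\rceil$ suffices, and $\ln\beta_k=O(k\Lambda_k\ln\kappa)$.

### F.2. Lower Bound

We use the policies of HiddenMarks and two states, *good* and *bad*, starting in good. Let
$$\varepsilon:=\min\Big\{\frac{\mathcal H}T,\frac1{2(\kappa-1)}\Big\},\qquad\zeta:=(\kappa-1)\varepsilon\le\frac12 .$$

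In both the environment and the model, action $+1$ keeps the good state, and action $-1$ moves it to bad with probability $2\zeta$. In the environment, bad is absorbing. In the model, bad returns to good with probability $\varepsilon$ under either action. So $h_t\le\varepsilon$, and the Hellinger error is at most $\mathcal H$. Half of the Kullback–Leibler divergence is also at most $\varepsilon$.

To check Assumption 1, consider a window of length $j$, and notice that $\varepsilon/(\varepsilon+\zeta)=1/\kappa$ and $\varepsilon+\zeta\le1$. The model's transition probabilities across the window are as follows.

| Transition | Under $\pi_e$ | Under $\pi_b$ |
|---|---|---|
| good to good | $1$ | at least $1/\kappa$ |
| good to bad | $0$ | at least $0$ |
| bad to good | $1-(1-\varepsilon)^j$ | $\big(1-(1-\varepsilon-\zeta)^j\big)/\kappa$ |
| bad to bad | $(1-\varepsilon)^j$ | at least $(1-\varepsilon)^j$ |

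In each row the first entry is at most $\kappa$ times the second, so Assumption 1 holds with $\ell=L$.

Let the only nonzero reward be $R_T=\theta\cdot\mathbf 1\{S_T=\text{good}\}$, with $\theta=\pm1$. Then $v(\pi_e)=\theta$. The two laws of $D$ differ only when some trajectory ends in good. This has probability at most $n(1-\zeta)^T\le ne^{-L_*/4}$, because
$$\zeta T=\min\{(\kappa-1)\mathcal H,\ T/2\}\ge L_*/4 .$$
By Lemma 4, a root mean squared error of $1/16$ requires $n\ge\frac12e^{L_*/4}$. $\square$

## G. Future Work

Our bounds leave two quantitative gaps. The constants in the exponents of Theorem 4 do not match. For Hellinger error with fixed $\kappa$ and $1\le\mathcal H\le L$, HiddenMarks gives $\ln N_{\rm H}=\Omega(\mathcal H\ln(2L/\mathcal H))$, since $h_t\le\varepsilon/2$ there. This is one logarithmic factor below the upper bound in Theorem 5, and we do not know which is correct. It is also open whether Theorem 2 extends to Hellinger errors summed along paths, as in Theorem 1.

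We have not run experiments, and the worst-case ranges $\beta_k$ are conservative. A practical version of ABIS would likely use empirical variances, control variates and normalized weights.
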